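\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cA}{{\cal A}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{center}
{\Large\bf R\'enyi Divergence in Recurrent Neural Networks:\\[2pt] Stability, Chaos, and the Edge of Chaos}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\medskip
We study the R\'enyi divergence rate $D_\alpha$ between two generative recurrent neural networks with $\tanh$ units and Gaussian output. The dimensions are arbitrary, the weights satisfy explicit generic conditions, and no contraction is assumed. We show that the rate always exists, and we find its behavior as the distance $\delta$ between the weights tends to zero. For a stable network and all orders up to some $\alpha_0>1$, the rate is of order $\delta^{\min(\kappa,2)}$, with a logarithmic factor at $\kappa=2$, where $\kappa$ is the positive zero of the moment Lyapunov function. For a chaotic network it stays bounded away from zero. At the edge of chaos it is asymptotic to $\pi^2\sigma^2/\{8(1-\alpha)\log^2\delta\}$ for $\alpha<1$, where $\sigma^2$ is the variance rate of the logarithmic expansion. It is of order $1/|\log\delta|$ for $\alpha=1$, and bounded away from zero for $\alpha>1$. All three phases occur in every dimension. An application to estimation and model selection is given.

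\section{Introduction}

A generative recurrent neural network (RNN) produces a sequence ${\bf Y}=\{Y_n,n\ge1\}$ in $\R^q$ by sampling each term from a law determined by a hidden state $h\in\R^p$, and then feeding the sample back into that state. Its basic form is
\begin{equation}\label{model}
Y_n=Vh_{n-1}+\mu_0+\varepsilon_n,\qquad h_n=\tanh(Wh_{n-1}+UY_n+b),
\end{equation}
where the $\varepsilon_n$ are i.i.d.\ $N(0,I_q)$, $\tanh$ acts coordinatewise, and $\theta=(W,U,b)$ is the vector of weights. We ask how far the law of ${\bf Y}$ moves when $\theta$ moves by $\delta$. The answer governs both the loss caused by rounding the weights and the precision with which they can be learned. Since (\ref{model}) is analytic, with a bounded state and Gaussian noise, one might expect a divergence of order $\delta^2$ per observation.

For finite Markov chains the R\'enyi divergence rate is given by a Perron eigenvalue, cf.\ Rached, Alajaji and Campbell (2001). Fuh, Fuh, Liu and Wang (2021) develop an eigenvalue characterization for general hidden Markov models under mean contraction and drift conditions, and apply it to stable RNNs. They leave the evaluation for RNNs to simulation, and ask for approximations of the eigenvalue and for applications to model selection. Their paper is our starting point. Contraction is also assumed by Miller and Hardt (2019), and in the likelihood theory of observation-driven time series, cf.\ Straumann and Mikosch (2006) and Wintenberger (2013). The latter adds a second moment condition on the derivative of the recursion to obtain asymptotic normality.

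Outside this regular regime, the closest work concerns the distance between two trajectories driven by the same noise. Kesten (1973) found power tails for linear random recursions. Pikovsky (1992) and Nakao (1998) describe, by heuristic and numerical arguments, power laws for the separation of slightly perturbed systems. Daido (1984) observed a $1/|\log\delta|$ law for the Lyapunov exponents of weakly coupled chaotic maps. For two copies of the \emph{same} system, rigorous results are due to Baxendale and Stroock (1988) for stochastic flows, and to Goverse, Homburg and Lamb (2025) for random circle maps. We borrow from these two papers the idea of correcting eigenfunctions of the linearized motion into sub- and supermartingales. To our knowledge, the published results do not give the R\'enyi divergence between different networks in these regimes.

Let $\gamma$ be the top Lyapunov exponent of the hidden recursion. When $\gamma<0$, let $\kappa\in(0,\infty]$ be the order at which the moments of its Jacobian stop decaying. Our main result is the following table for the divergence rate $D_\alpha$ as $\delta\to0$. It holds uniformly in the direction of the perturbation, and $\asymp$ denotes equality up to constant factors.
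\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llccc}
\toprule
 & & $0<\alpha<1$ & $\alpha=1$ & $1<\alpha\le\alpha_0$\\
\midrule
$\gamma<0$ & $\kappa>2$ & $\asymp\delta^2$ & $\asymp\delta^2$ & $\asymp\delta^2$\\
 & $\kappa=2$ & $\asymp\delta^2|\log\delta|$ & $\asymp\delta^2|\log\delta|$ & $\asymp\delta^2|\log\delta|$\\
 & $\kappa<2$ & $\asymp\delta^\kappa$ & $\asymp\delta^\kappa$ & $\asymp\delta^\kappa$\\[4pt]
$\gamma=0$ & & $\sim\dfrac{\pi^2\sigma^2}{8(1-\alpha)\log^2\delta}$ & $\asymp\dfrac1{|\log\delta|}$ & $\asymp1$\\[8pt]
$\gamma>0$ & & $\asymp1$ & $\asymp1$ & $\asymp1$\\
\bottomrule
\end{tabular}
\end{center}
The restriction $\alpha\le\alpha_0$ applies only when $\gamma<0$. It cannot be dropped if $\kappa<\infty$, since then $D_\alpha\asymp1$ for all large $\alpha$.

The paper has three parts. First, we replace contraction by a controllability property of (\ref{model}), valid even when a scalar output drives many hidden units. This gives the existence of $D_\alpha$ for stable and chaotic networks alike. Second, we compare the logarithm of the distance between the two hidden states with a random walk on an interval of length $|\log\delta|$. The difference of the weights reflects this walk at the lower end, and the divergence accumulates toward the upper end. This comparison yields the table. Third, we show that for $\kappa<2$ the weights can be estimated at rate $n^{-1/\kappa}$, and that each weight costs $\kappa^{-1}\log n$, in place of $\frac12\log n$, in the tempered marginal likelihood.

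Section~\ref{sec2} sets up the Markov chains and operators that we use. Section~\ref{sec3} states and proves the main results. Section~\ref{sec4} gives examples, Section~\ref{sec5} treats estimation, and Section~\ref{sec6} lists open questions. The controllability proof is in the Appendix.

\section{Recurrent Neural Networks}\label{sec2}

\subsection{A Markov chain representation}

Let $H=[-1,1]^p$ and $\mu(h)=Vh+\mu_0$. The readout $\mu$ is fixed, and $\theta\in\R^k$ with $k=p(p+q+1)$. Denote by $u$ the first column of $U$. We assume throughout:

\medskip\noindent Condition C:

\noindent C1. $0<u_1<\cdots<u_p$.

\noindent C2. $W$ is invertible, and no entry of $W$ or of $W^{-1}u$ is zero.

\noindent C3. No column of $V$ is zero.

\begin{remark}
If the $|u_i|$ are distinct and nonzero, C1 is achieved by relabeling the hidden units and changing their signs. Up to this symmetry, Condition C holds on an open set of full Lebesgue measure.
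\end{remark}

Fix a compact set $\Theta$ of weights satisfying Condition C and an interior point $\theta$. Let $\theta'\in\Theta$ with $\delta=|\theta'-\theta|>0$. Denote by $p_n$ and $p_n'$ the densities of $(Y_1,\ldots,Y_n)$ for the two networks, started at $h_0$ and $h'_0$. For $\alpha>0$, $\alpha\ne1$, define
\[
Z_n=\int p_n^\alpha\,(p_n')^{1-\alpha},\qquad D^n_\alpha=\frac{\log Z_n}{\alpha-1},\qquad D^n_1=\int p_n\log\frac{p_n}{p_n'} .
\]
Recall that $D_\alpha^n$ is nondecreasing in $\alpha$, cf.\ van Erven and Harremo\"es (2014).

Feed the same inputs $Y_1,Y_2,\ldots$ to both networks, and write
\[
x_n=(h_n,h_n'),\quad \Delta_n=h_n'-h_n,\quad d_n=|\Delta_n|+\delta,\quad A_n=\sum_{i=0}^{n-1}|V\Delta_i|^2 .
\]
Let $\PP^\alpha_x$ be the law under which $x_0=x$ and, given the past, $Y_{n+1}$ is normal with mean $\alpha\mu(h_n)+(1-\alpha)\mu(h'_n)$ and covariance $I_q$. Then $\{x_n\}$ is a Markov chain. Put $a=\alpha(\alpha-1)/2$ and $T_\alpha\Phi(x)=\E^\alpha_x[e^{aA_1}\Phi(x_1)]$. Completing the square gives
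\begin{equation}\label{FK}
Z_n=Z_n(x)=\E^\alpha_xe^{aA_n}=T_\alpha^n1(x),\qquad D_1^n=\tfrac12\E^1_xA_n .
\end{equation}
We write $E_h$, or simply $E$, for expectation under the model (\ref{model}) with weights $\theta$ and $h_0=h$.

The letters $c,C$ denote positive constants that do not depend on $\theta'$ or on the initial states. They may depend on $\alpha$ and on block lengths that have been fixed. In this section they are uniform for bounded $\alpha$.

Let $J_n=\partial h_n/\partial h_0$ with the inputs held fixed. It is a product of matrices ${\rm diag}(\sech^2z_i)W$, where $z_i=Wh_{i-1}+UY_i+b$. Put $\xi_n=\sum_{i\le n}(1+|Y_i|)$. The derivatives of $\tanh$ are bounded, $\sech^2z\ge e^{-2|z|}$, and $W$ is invertible. Hence, by induction on $n\ge1$,
\begin{equation}\label{basic}
\begin{gathered}
e^{-C\xi_n}|v|\le|J_nv|\le C^n|v|,\qquad e^{-C\xi_n}d_0\le d_n\le C^n\xi_nd_0,\\
|\Delta_n-J_n\Delta_0|\le C^n(|\Delta_0|^2+\delta\xi_n).
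\end{gathered}
\end{equation}
The conditional means of the inputs are bounded. So, for fixed $n$, $\xi_n$ has uniformly bounded exponential moments of every order, and the density of the inputs is bounded below on bounded sets.

Let ${\bf e}_1$ be the first coordinate vector. By C1, an input $t{\bf e}_1+O(1)$ with $t\to\infty$ sends all states of both networks to $h_*=(1,\ldots,1)$, and sends $J_1$ to zero. We call such inputs \emph{saturating}.

\subsection{Controllability}

For a direction $(v,\dot\theta)\in\R^p\times\R^k$, let $G_n$ be the derivative of $h_n$ with respect to $(h_0,\theta)$ in that direction, with the inputs fixed. Thus $G_n=J_nv$ when $\dot\theta=0$. The next proposition is proved in the Appendix.

\begin{proposition}\label{control}
Let $h_0,h_0'\in H$ and $n\ge m_0:=2p+2$.

(i) The map $(y_1,\ldots,y_n)\mapsto(h_n,h_n')$ has rank $2p$ almost everywhere.

(ii) If $(v,\dot\theta)\neq0$, the map $(y_1,\ldots,y_n)\mapsto(h_n,G_n)$ has rank $2p$ almost everywhere.

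(iii) The inputs with $|y_1|,|y_2|\le1$ and $|V\Delta_2|\ge cd_0$ have Lebesgue measure at least $c$.
\end{proposition}

By (iii) and (\ref{basic}), for each fixed $n\ge3$,
\begin{equation}\label{obs}
cd_0^2\le\E_x^\alpha A_n\le Cd_0^2,\qquad c|a|d_0^2\le \E^\alpha_x|e^{aA_n}-1|\le C|a|d_0^2 .
\end{equation}
The second pair follows from the first because $A_n$ is bounded. Parts (i) and (ii) are used through the following standard fact.

\begin{lemma}\label{TV}
Let $f_x:\R^N\to\R^d$ and its derivative be jointly continuous in the parameter $x$ and the argument. Suppose that each $f_x$ has rank $d$ almost everywhere, and that $x\mapsto g_x\in L^1(\R^N)$ is continuous. Then the image of $g_x(y)dy$ under $f_x$ is continuous in $x$ in total variation.
\end{lemma}
\begin{proof}
Fix $x_0$. Up to an arbitrarily small error in $L^1$, $g_{x_0}$ is a finite sum of continuous functions, each supported in a small ball on which $f_x$, completed by $N-d$ coordinates of $y$, is a diffeomorphism for all $x$ near $x_0$. Apply the change of variables formula to each term.
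\end{proof}

\subsection{Lyapunov exponents and the Markov operator}

Write $\bar v$ for the image of $v\ne0$ in the projective space $P(\R^p)$. We call $\cL$ a \emph{gauge} if $\cL(h,v)=\log|v|+\chi(h,\bar v)$, where $\chi$ is continuous, bounded, and H\"older in $\bar v$ uniformly in $h$. Given a gauge and a block length $m$, put
\[
\zeta^0=\cL(h_m,J_mv)-\cL(h_0,v).
\]
By (\ref{basic}) and saturation, uniformly in $(h_0,v)$,
\begin{equation}\label{down}
|\zeta^0|\le C\xi_m,\qquad P\{\zeta^0\le-1\}\ge c .
\end{equation}

\begin{proposition}\label{erg}
The Markov chain $(h_n,\overline{J_nv})$ on $H\times P(\R^p)$ is uniformly geometrically ergodic, with constants locally uniform in $\theta$. The limit $\gamma=\lim n^{-1}\log|J_nv|$ exists almost surely and does not depend on $(h_0,v)$. There are a gauge $\cL_0$ and a number $\sigma^2>0$ such that, for this gauge and uniformly in $(h_0,v,m)$,
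\begin{equation}\label{mv}
E\zeta^0=m\gamma,\qquad E(\zeta^0-m\gamma)^2=m\sigma^2+O(1).
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{control}(ii), $(WJ_{m_0}v)_1\ne0$ for almost all inputs. Since $u_1<u_i$ for $i>1$, a further saturating input then brings the chain as near as we like to $(h_*,\bar{\bf e}_1)$. By compactness, each neighborhood of this point is reached at time $m_0+1$ with probability bounded below. By Lemma~\ref{TV}, the $m_0$-step laws from a small neighborhood are within $1/2$ of each other in total variation. So the $(2m_0+1)$-step kernel strictly contracts total variation. Both facts are locally uniform in $\theta$.

Let $\nu$ be the invariant law and $\gamma$ the $\nu$-mean of $E_h\log(|J_1v|/|v|)$. The law of large numbers gives the almost sure limit. The functions $E_h\log|J_nv|-n\gamma$ converge uniformly, at a geometric rate, to a function $\cL_0(h,v)$. On the unit sphere the $n$th function has Lipschitz constant at most $E\|J_n\|\|J_n^{-1}\|\le C^n$. Taking $n$ to be a small multiple of $\log(1/|v-v'|)$ shows that $\cL_0$ is a gauge.

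By construction, $\cL_0(h_n,J_nv)-n\gamma$ is a martingale. Its one-step conditional variance is a bounded function of the state, and it is positive by saturation. Let $\sigma^2$ be the $\nu$-mean of this function. Geometric ergodicity gives (\ref{mv}).
\end{proof}

Thus $\gamma$ is the top Lyapunov exponent, and $\sigma^2=\lim n^{-1}{\rm Var}(\log|J_nv|)$. We call the network \emph{stable} if $\gamma<0$, \emph{chaotic} if $\gamma>0$, and \emph{at the edge of chaos} if $\gamma=0$.

Let $\Pi$ be the invariant law of $\{h_n\}$ and $H_0$ its support. The inputs have a positive density, so every input maps $H_0$ into itself. For $s\ge0$ define the moment Lyapunov function
\[
\Lambda(s)=\lim_{n\to\infty}\frac1n\log\sup_{h\in H_0}E_h\|J_n\|^s .
\]
The limit exists by submultiplicativity. The function $\Lambda$ is finite and convex, and $\Lambda(0)=0$.

If $\gamma<0$, there is an $n$ such that $E\log|J_nv|\le-1$ for all $h$ and all unit $v$. Then $E|J_nv|^s\le1-s+Cs^2$, so $\Lambda(s)<0$ for small $s>0$. In this case put
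\[
\kappa=\sup\{s>0:\Lambda(s)<0\}\in(0,\infty].
\]
By convexity, $\Lambda<0$ on $(0,\kappa)$. If $\kappa<\infty$, then $\Lambda(\kappa)=0$ and $\Lambda>0$ on $(\kappa,\infty)$.

\begin{proposition}\label{eigen}
For each $s>0$ there is a gauge $\cL_s$, defined for $h\in H_0$, for which $Ee^{s\zeta^0}=e^{m\Lambda(s)}$. If $\gamma\ge0$, or if $\gamma<0$ and $\kappa<\infty$, then
\begin{equation}\label{grow}
\inf_{h_0\in H_0,\,|v|=1}\ \sup_{y_1,\ldots,y_n}|J_nv|\longrightarrow\infty .
\end{equation}
\end{proposition}
\begin{proof}
Identify $C(H_0\times P(\R^p))$ with the continuous functions that are even and $s$-homogeneous in $v$. The positive operator $\hat P_sr(h,v)=E_hr(h_1,J_1v)$ has spectral radius $e^{\Lambda(s)}$. Its $m_0$th power is compact, by Proposition~\ref{control}(ii), Lemma~\ref{TV} and the Arzel\`a--Ascoli theorem.

For $z>e^{\Lambda(s)}$ let $r_z=\sum_{n\ge0}z^{-n}E_h|J_nv|^s$. The spectral radius of a positive operator belongs to its spectrum, so $\|r_z\|\to\infty$ as $z\downarrow e^{\Lambda(s)}$. Also $\hat P_sr_z=z(r_z-|v|^s)$. By compactness, a subsequence of $r_z/\|r_z\|$ converges to some $r\ge0$ with $\|r\|=1$ and $\hat P_sr=e^{\Lambda(s)}r$. The function $r^{1/\max(1,s)}$ is subadditive in $v$, because this is true of each $r_z$.

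Suppose that $r(h,v)=0$ with $v\ne0$. Then $r(h_n,J_nv)=0$ for all inputs. For $n\ge m_0$, Proposition~\ref{control}(ii) shows that almost surely $r(h_n,\cdot)$ vanishes on an open set, and hence everywhere by subadditivity. The law of $h_n$ tends to $\Pi$, so $r=0$, a contradiction. Thus $r>0$ for $v\ne0$. Subadditivity also gives H\"older continuity in $v$, and $\cL_s=s^{-1}\log r$ is the required gauge.

If $\kappa<\infty$, take $s>\kappa$. Then $E|J_nv|^s\ge ce^{n\Lambda(s)}$ for unit $v$, which gives (\ref{grow}). If $\gamma\ge0$, use $\cL_0$ with $m=1$. By (\ref{down}) and (\ref{mv}), $Ee^{\zeta^0}\ge1+c$, so $E|J_nv|\ge c(1+c)^n$.
\end{proof}

\subsection{The separation as a reflected random walk}\label{walk}

In this subsection $x=(h,h')\in H_0\times H$. Given a gauge, define
\[
X(x)=\max\{\cL(h,(h'-h)/\delta),0\},\qquad X_n=X(x_n),\qquad \zeta=X_m-X_0,
\]
where $\cL(h,0)=-\infty$. Choose $C_0$ so that $0\le X\le\ell:=\log(C_0/\delta)$. Then
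\begin{equation}\label{dX}
d_n\asymp\delta e^{X_n}\asymp e^{X_n-\ell},\qquad|X_n-X_0|\le C\xi_n .
\end{equation}
Let $\eta\in(0,1/4]$ be at most half the H\"older exponent of the gauge, and put
\[
w_-=e^{-\eta X},\qquad w_+=e^{-\eta(\ell-X)},\qquad w=w_-+w_+ .
\]

\begin{lemma}\label{compare}
Let $g$ be a $C^1$ function with $|g(t)|+|g'(t)|\le Ce^{C|t|}$. If $X(x)>0$ and $\zeta^0$ is formed with $v=\Delta_0$, then
\[
|\E^\alpha_xg(\zeta)-E_hg(\zeta^0)|\le Cw(x)^2 .
\]
\end{lemma}
\begin{proof}
Let $\epsilon=e^{-X}+e^{X-\ell}$, so that $\epsilon^{2\eta}\le w^2$. Since $X>0$, we have $|\Delta_0|\asymp\delta e^X$. By (\ref{basic}), for a large constant $C_1$,
\[
|\Delta_m-J_m\Delta_0|\le\epsilon e^{C_1\xi_m}|J_m\Delta_0| .
\]
If $\epsilon e^{C_1\xi_m}\le1/2$, then $X_m>0$ by (\ref{dX}), and the H\"older property gives $|\zeta-\zeta^0|\le\epsilon^{2\eta}e^{C\xi_m}$. Otherwise the same bound follows from $|\zeta|+|\zeta^0|\le C\xi_m$.

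The logarithm of the density of $\PP^\alpha_x$ with respect to $\PP^1_x$ over $m$ steps is at most $C\min(\xi_m,\xi_m^2d_0)$ in absolute value. So this density differs from $1$ by at most $\epsilon e^{C\xi_m}$. Taking expectations proves the lemma.
\end{proof}

For a large constant $M$, we call $\{M\le X\le\ell-M\}$ the \emph{interior}, $\{X<M\}$ the \emph{lower layer}, and $\{X>\ell-M\}$ the \emph{upper layer}. In the interior $w\le2e^{-\eta M}$. In the upper layer $d_0\ge c$.

\begin{lemma}\label{escape}
For every $M$ there is an integer $j_0\ge3$ such that, for all small $\delta$ and all $x$ in the upper layer,
\[
\PP^\alpha_x\{M+1\le X_{j_0}\le\ell-M-1,\ |X_{j_0}-X_0|\le C\}\ge c .
\]
Under {\rm(\ref{grow})}, $j_0$ can be chosen so that this also holds in the lower layer.
\end{lemma}
\begin{proof}
By (\ref{dX}), it suffices to find a bounded set of inputs, of measure at least $c$, that moves $X$ at least one unit beyond the edge of its layer. In the upper layer we make the last input saturating, and any $j_0$ will do.

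In the lower layer, $(h_0,v,\dot\theta)=(h_0,\Delta_0/\delta,(\theta'-\theta)/\delta)$ lies in a fixed compact set on which $|\dot\theta|=1$. By Proposition~\ref{control}(ii), the implicit function theorem and compactness, there are two input strings of length $m_0$ that give the same $h_{m_0}$ and values of $G_{m_0}$ at distance at least $c$. If we continue both by a common string, the difference of the two values of $G$ is multiplied by the Jacobian of that string.

By (\ref{grow}), for any $R$ there is therefore a $j_0$ such that, from every point of the compact set, some string gives $|G_{j_0}|>R$. By continuity and compactness, this holds on one of finitely many fixed balls of strings. On these balls $\Delta_{j_0}/\delta-G_{j_0}\to0$ uniformly as $\delta\to0$. It remains to take $R$ large.
\end{proof}

We shall use steps of length $j(x)=m\ge3$ in the interior and $j(x)=j_0$ in the layers, and write
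\[
\cA\Psi(x)=\E^\alpha_x\Psi(x_{j(x)})-\Psi(x),\qquad \tilde T\Phi(x)=(T_\alpha^{j(x)}\Phi)(x).
\]
The constants are always chosen in the order $m$, $M$, $j_0$, and then $\delta$ is taken small. The last tool is a state-dependent drift criterion in the spirit of Meyn and Tweedie (1994). It holds for any measurable step length with $1\le j(x)\le N$.

\begin{lemma}\label{drift}
Let $\Phi\ge0$ be bounded and not identically zero, and let $|\rho|\le1$.

(i) If $\inf\Phi>0$ and $\tilde T\Phi\le e^{\rho j}\Phi$, then $Z_n(x)\le Ce^{\rho n}\sup\Phi/\inf\Phi$.

(ii) If $\tilde T\Phi\ge e^{\rho j}\Phi$, then $Z_n(x)\ge ce^{\rho n}\Phi(x)/\sup\Phi$.
\end{lemma}
\begin{proof}
Let $n_0=0$ and $n_{i+1}=n_i+j(x_{n_i})$. The sequence $\exp(aA_{n_i}-\rho n_i)\Phi(x_{n_i})$ is a supermartingale in case (i) and a submartingale in case (ii). Stop it at the first $n_i\ge n$. At that time $n_i-n\le N$ and $0\le A_{n_i}-A_n\le CN$.
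\end{proof}

\section{R\'enyi Divergence}\label{sec3}

Section~\ref{s31} proves that the rate exists. Sections~\ref{s32}--\ref{s34} treat the three phases. In those subsections $h_0\in H_0$, as is the case for a stationary network, and $h_0'\in H$ is arbitrary. In particular $h_0'=h_0$ is allowed. Since $|V\Delta_n|$ is bounded, (\ref{FK}) always gives $D_\alpha^n\le Cn$.

\subsection{Existence of the rate}\label{s31}

\begin{theorem}\label{exist}
Under Condition C, for all $h_0,h_0'\in H$ and all $\alpha>0$, the limit $D_\alpha=\lim n^{-1}D^n_\alpha$ exists. For $\alpha\ne1$ it equals $(\alpha-1)^{-1}\log\lambda(\alpha)$, where $\lambda(\alpha)$ is a positive eigenvalue of $T_\alpha$ on $C(H\times H)$. Moreover $D_\alpha\to D_1$ as $\alpha\to1$.
\end{theorem}
\begin{proof}
By Proposition~\ref{control}(i) and Lemma~\ref{TV}, $T_\alpha^{m_0}$ is compact. By (\ref{FK}), $c_1\le Z_{n+1}/Z_n\le C$ for some $c_1>0$. The Riesz decomposition gives
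\[
Z_n=\sum_iQ_i(n)\lambda_i^n+O((c_1/2)^n),
\]
with finitely many distinct eigenvalues $\lambda_i$ and nonzero polynomials $Q_i$. Let $\lambda=\max|\lambda_i|$. Since $Z_n\ge c_1^n$, we have $\lambda\ge c_1$.

A fixed linear combination of consecutive terms of the sum equals $\lambda_i^n$ for an $i$ with $|\lambda_i|=\lambda$. Consecutive $Z_n$ are comparable, so $Z_n\ge c\lambda^n$ for large $n$, where $c$ may now depend on $\theta'$ and $x$. Hence $Z_n^{1/n}\to\lambda$. By Pringsheim's theorem, $\sum Z_nz^n$ is singular at $1/\lambda$, so $\lambda$ is one of the $\lambda_i$.

Saturation brings the pair near $(h_*,h_*)$. As in Proposition~\ref{erg}, the Markov operator $T_1$ is therefore uniformly geometrically ergodic. Since $T_\alpha$ is analytic in $\alpha$, perturbation of the simple eigenvalue $1$ shows that $n^{-1}\log Z_n\to\log\lambda(\alpha)$ uniformly on a complex neighborhood of $1$, with an analytic limit. The derivative of $\log Z_n$ at $\alpha=1$ is $D_1^n$. Thus $D_1=\lambda'(1)=\lim_{\alpha\to1}D_\alpha$.
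\end{proof}

\subsection{Stable networks}\label{s32}

Define
\[
\omega(\delta)=\begin{cases}\delta^\kappa,&\kappa<2,\\ \delta^2\log(e+1/\delta),&\kappa=2,\\ \delta^2,&\kappa>2.\end{cases}
\]

\begin{theorem}\label{stable}
Assume Condition C and $\gamma<0$.

(i) There is an $\alpha_0>1$ such that, for each $\alpha\in(0,\alpha_0]$, all $\theta'\in\Theta\setminus\{\theta\}$ and all $n$,
\begin{equation}\label{finite}
cn\,\omega(\delta)-C\le D^n_\alpha\le Cn\,\omega(\delta)+C .
\end{equation}
In particular $D_\alpha\asymp\omega(\delta)$.

(ii) If $\kappa<\infty$, then $D_\alpha\asymp1$ as $\delta\to0$ for every sufficiently large $\alpha$.
\end{theorem}
\begin{proof}
(i) By monotonicity in $\alpha$, it suffices to prove the upper bound for one $\alpha_0>1$ and the lower bound for $\alpha<1$. If $\delta$ is bounded below, the upper bound is trivial and the lower bound follows from (\ref{obs}). So let $\delta$ be small. We construct uniformly bounded functions $\Psi^+\ge0$ and $\Psi^-$ such that, for all $\alpha\in(0,2]$,
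\begin{equation}\label{goal}
\cA\Psi^+\le C\omega-cd_0^2,\qquad\cA\Psi^-\ge c\omega-Cd_0^2 .
\end{equation}

Use the gauge $\cL_{\min(\kappa,2)}$ and $m=3$. If $\kappa<2$, require also $\eta\le\min(\kappa/2,2-\kappa)$. Define
\[
F^\pm(X)=\begin{cases}e^{\kappa(X-\ell)}\{1\pm(w_--w_+)/4\},&\kappa<2,\\ e^{2(X-\ell)}\{\ell+1-X\pm\ell w_-/4\},&\kappa=2,\end{cases}
\]
and let $F^+=e^{2(X-\ell)}$ and $F^-=0$ if $\kappa>2$. For large $\ell$ these functions are nonnegative, uniformly bounded and nondecreasing on $[0,\ell]$. Put
\[
\Psi^+=F^+(X\wedge(\ell-M)),\qquad\Psi^-=F^-(X\vee M).
\]

\emph{The interior.} We have $\Psi^+\le F^+(X)$ and $\Psi^-\ge F^-(X)$, with equality in the interior. So it suffices to estimate $\cA F^\pm$.

Let $\kappa\le2$. Then $Ee^{\kappa\zeta^0}=1$, and by (\ref{down}) Jensen's inequality for this random variable is uniformly strict. For large $M$, Lemma~\ref{compare} gives
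\[
\E e^{\kappa\zeta}=1+O(w^2),\quad\E e^{(\kappa-\eta)\zeta}\le1-c,\quad\E e^{(\kappa+\eta)\zeta}\ge1+c,\quad c\le\E\zeta e^{\kappa\zeta}\le C,
\]
where $\E=\E^\alpha_x$ and the constants do not depend on $M$. If $\kappa<2$, it follows that
\[
\pm\cA F^\pm\le e^{\kappa(X-\ell)}(Cw^2-cw)\le-c\,e^{\kappa(X-\ell)}w .
\]
This gives (\ref{goal}), because $e^{\kappa(X-\ell)}w_+\ge cd_0^2$ and $e^{\kappa(X-\ell)}w_-\ge c\delta^\kappa$. If $\kappa=2$, then
\[
\cA F^\pm=e^{2(X-\ell)}\Big\{O(\ell w_-^2+w_+)-\E\zeta e^{2\zeta}\mp\tfrac14\ell w_-\big(1-\E e^{(2-\eta)\zeta}\big)\Big\}.
\]
For large $M$ the expression in braces is at most $-c$ for $F^+$, and at least $c\ell w_--C$ for $F^-$. Since $e^{2(X-\ell)}\ell w_-\ge c\omega$, we again obtain (\ref{goal}). If $\kappa>2$, then $\Lambda(2)<0$, so $\E e^{2\zeta}\le1-c$. This gives the first inequality. The second holds at every $x$ because $d_0\ge\delta$.

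\emph{The lower layer.} Here $d_0^2\le C\omega$. Also $\cA\Psi^+\le C\omega$, by (\ref{dX}) and the bound $F^+(X)\le C\omega e^{2X}$. For $\kappa\le2$, $\Psi^-$ takes its minimum in this layer, and $F^-(M+1)-F^-(M)\ge c\omega$. So $\cA\Psi^-\ge c\omega$ by Lemma~\ref{escape}.

\emph{The upper layer.} Here $d_0\asymp1$, so the second inequality is trivial. The function $\Psi^+$ takes its maximum in this layer, and Lemma~\ref{escape} gives $\cA\Psi^+\le-c$. This proves (\ref{goal}).

Now let $\alpha>1$ and $\Phi=1+\Psi^+$. By (\ref{obs}) and (\ref{goal}),
\[
\tilde T\Phi-\Phi\le C\omega-cd_0^2+Cad_0^2\le C\omega
\]
when $\alpha$ is close enough to $1$. For $\alpha<1$ take $\Phi=1-t\Psi^-$ with a small constant $t>0$. Then
\[
\tilde T\Phi-\Phi\le-tc\omega+tCd_0^2-c|a|d_0^2\le-tc\omega .
\]
Lemma~\ref{drift}(i) gives $Z_n\le Ce^{Cn\omega}$ in the first case and $Z_n\le Ce^{-cn\omega}$ in the second. This is (\ref{finite}).

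(ii) In this part $c,C$ do not depend on $\alpha\ge2$. The operator $T_\alpha$ integrates over the input $y$ against the weight $g(y-\mu(h))^\alpha g(y-\mu(h'))^{1-\alpha}$, where $g$ is the standard normal density. For bounded $y$ this weight is at least $ce^{-C\alpha d_0}$.

By (\ref{grow}), compactness and (\ref{basic}), there are $N$ and $\epsilon_0>0$ with the following property. Whenever $\delta/\epsilon_0\le d_0\le\epsilon_0$, a bounded set of strings of measure at least $c$ gives $d_N\ge2d_0$. We call this a doubling.

Let $R\ge1$, $\alpha\ge R/\epsilon_0$ and $B=\{x:d_0\ge R/\alpha\}$. Take $x\in B$ and put $r=\alpha d_0\ge R$. We return to $B$ in three stages.
\begin{enumerate}
\item Two bounded inputs give $|V\Delta_2|\ge cd_0$, with total weight at least $e^{-Cr}$.
\item Take the next input within distance one of its $\PP^\alpha$-mean. This has weight at least $ce^{cr^2}$. The input has size at most $Cr$, so $d_3\ge e^{-Cr}d_0$, which exceeds $\delta/\epsilon_0$ for small $\delta$.
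\item At most $Cr$ doublings lead back to $B$. Their initial separations sum to at most $2R/\alpha$, so their total weight is at least $e^{-Cr}$.
\end{enumerate}
Hence $\sum_{1\le j\le Cr}T^j_\alpha1_B(x)\ge e^{cr^2-Cr}$. For large $R$, some $j=j(x)\le C\alpha$ therefore satisfies $T_\alpha^j1_B(x)\ge2$. Apply Lemma~\ref{drift}(ii) with $\Phi=1_B$ and $\rho=c/\alpha$. By Lemma~\ref{escape} and doubling, $B$ is reached from every state with positive probability. Thus $\log\lambda(\alpha)\ge c/\alpha$ for all small $\delta$.
\end{proof}

\subsection{The edge of chaos}\label{s33}

\begin{theorem}\label{edge}
Assume Condition C and $\gamma=0$. As $\delta\to0$,
\begin{align}
D_\alpha&=\frac{\pi^2\sigma^2+o(1)}{8(1-\alpha)\log^2\delta}&&\text{for }0<\alpha<1,\label{e1}\\
D_1&\asymp1/|\log\delta|,\label{e2}\\
D_\alpha&\asymp1&&\text{for }\alpha>1.\label{e3}
\end{align}
\end{theorem}
\begin{proof}
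Use the gauge $\cL_0$. By (\ref{down}), (\ref{mv}) and Lemma~\ref{compare}, for large $M$ we have in the interior
\begin{equation}\label{zero}
\E\zeta=O(w^2),\qquad\E\min(\zeta^2,1)\ge c,\qquad cw\le\cA w\le Cw .
\end{equation}
For the second bound take $g(t)=t^2/(1+t^2)$ in the lemma. For the third note that $\E e^{\pm\eta\zeta}\ge1+c$.

Let $F(X)=X+w$. Then $3/4\le F'\le5/4$ and $0\le F\le\ell+2$. Put $\tilde\zeta=F(X_m)-F(X_0)$, so that $|\tilde\zeta-\zeta|\le we^{C\xi_m}$. Given $\phi\in(0,1/4)$, we choose $m$ and then $M$ so large that, in the interior,
\begin{equation}\label{tz}
0\le\E\tilde\zeta\le Cw,\qquad(1-\phi)m\sigma^2\le\E\tilde\zeta^2\le(1+\phi)m\sigma^2 .
\end{equation}

\emph{Lower bound in {\rm(\ref{e1})}.} Let $\alpha<1$, so that $a<0$. Put
\[
t=(\pi/2-2\phi)/\ell,\qquad\Phi=\cos\{\phi+tF(X\vee M)\}.
\]
For small $\delta$ the argument lies in $[\phi,(\pi-\phi)/2]$, where the cosine is decreasing and bounded below.

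In the interior, dropping the factor $e^{aA_m}$ and the truncation at $M$ can only increase $\tilde T\Phi$. Taylor's formula and (\ref{tz}) then give
\[
\tilde T\Phi\le\Phi\{1-(1-\phi)m\sigma^2t^2/2\}+Ct^3 .
\]
In the lower layer $\Phi$ is maximal, and Lemma~\ref{escape} gives $\tilde T\Phi\le\Phi-ct$. In the upper layer, (\ref{obs}) and (\ref{dX}) give $\tilde T\Phi\le(1-c)\Phi+Ct$. Since $t\to0$, Lemma~\ref{drift}(i) applies for small $\delta$ and yields
\begin{equation}\label{up}
\log\lambda(\alpha)\le-(1-2\phi)\frac{\sigma^2(\pi/2-2\phi)^2}{2\ell^2}.
\end{equation}

\emph{Upper bound in {\rm(\ref{e1})}.} Now put
\[
t=(\pi/2+3\phi)/\ell,\qquad\psi=tF(X\vee M)-\phi,\qquad\Phi=(\cos\psi+\sin\phi)_+ .
\]
The hypothesis of Lemma~\ref{drift}(ii) needs checking only where $\Phi>0$. There $\psi<\pi/2+\phi$, so $X\le(1-c)\ell$. By (\ref{obs}), the factor $e^{aA_{j(x)}}$ then changes $\tilde T\Phi$ by only $O(e^{-c\ell})$.

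Consider such a state in the interior. The function $\cos(tF(X)-\phi)$ increases on $[0,M]$, so removing the truncation and the positive part can only decrease the expectation. In Taylor's formula the first-order term is $-t\sin\psi\,\E\tilde\zeta$. It is nonnegative if $\psi\le0$. If $\psi>0$, then $c\ell\le X\le(1-c)\ell$, and the term is $O(e^{-c\ell})$ by (\ref{tz}). The second-order term is
\[
-\tfrac12t^2(\Phi-\sin\phi)\E\tilde\zeta^2\ge-\tfrac12(1+\phi)m\sigma^2t^2\Phi+ct^2 ,
\]
and $ct^2$ absorbs the errors $O(t^3+e^{-c\ell})$.

In the lower layer, $\Phi$ increases by at least $ct$ with probability at least $c$, by Lemma~\ref{escape}. It can decrease only if $X_{j_0}\ge c\ell$, which has probability $O(e^{-c\ell})$. So $\tilde T\Phi\ge\Phi$ there.

A saturating input leads from any state to $\{X=0\}$, where $\Phi\ge1/2$. Lemma~\ref{drift}(ii) therefore gives, for small $\delta$,
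\begin{equation}\label{low}
\log\lambda(\alpha)\ge-(1+2\phi)\frac{\sigma^2(\pi/2+3\phi)^2}{2\ell^2}.
\end{equation}
Since $\phi$ is arbitrary and $\ell\sim|\log\delta|$, (\ref{up}) and (\ref{low}) prove (\ref{e1}).

\emph{Proof of {\rm(\ref{e2})}.} Let $\alpha=1$, and let $n_i$ be the times in the proof of Lemma~\ref{drift}. Write $\langle f\rangle$ for the limit of $N^{-1}\sum_{i<N}\E f(x_{n_i})$, along a subsequence on which it exists for the finitely many $f$ used below. Then $\langle\cA\Psi\rangle=0$ for bounded $\Psi$. By (\ref{FK}) and (\ref{obs}), $D_1\asymp\langle d_0^2\rangle$.

Let $g(X)=X(\ell-X)/\ell+w$ and $\Psi=g((X\vee M)\wedge(\ell-M))$. The function $g$ is symmetric about $\ell/2$, has slope at least $1/4$ on $[0,\ell/4]$, and is at least $3\ell/16$ on $[\ell/4,3\ell/4]$. Hence $\Psi\ge g(X)$, and $\Psi$ is minimal in both layers. By (\ref{zero}) in the interior and Lemma~\ref{escape} in the layers, $\cA\Psi\ge cw-C/\ell$ everywhere. Thus
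\begin{equation}\label{avg}
\langle w\rangle\le C/\ell .
\end{equation}
Since $d_0^2\le Cw_+$, we obtain $D_1\le C/\ell$.

Next consider $X^2$. In the interior $\cA(X^2)=2X\E\zeta+\E\zeta^2\ge c-CXw^2$. In the lower layer $\cA(X^2)\ge-C$, and in the upper layer $\cA(X^2)\ge-C\ell$. So everywhere
\[
\cA(X^2)\ge c-Cw_--C\ell w_+^2 .
\]
Averaging and using (\ref{avg}) gives $\langle w_+^2\rangle\ge c/\ell$. By (\ref{dX}), $w_+^2\le\epsilon w_++C_\epsilon d_0^2$ for every $\epsilon>0$. Taking $\epsilon$ small and using (\ref{avg}) again, we get $\langle d_0^2\rangle\ge c/\ell$.

\emph{Proof of {\rm(\ref{e3})}.} Let $\alpha>1$ and $\Phi=\exp\{tF(X\vee M)\}$, where $t\in(0,1)$ does not depend on $\delta$. We use the inequality $e^y\ge1+y+c\min(y^2,1)$. In the interior, (\ref{zero}) and (\ref{tz}) give $\tilde T\Phi/\Phi\ge\E e^{t\tilde\zeta}\ge1+ct^2$. In the lower layer, Lemma~\ref{escape} gives $\tilde T\Phi/\Phi\ge1+ct$. In the upper layer,
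\[
\tilde T\Phi/\Phi\ge1+a\E A_{j_0}-Ct\ge1+ca-Ct .
\]
For small $t$, Lemma~\ref{drift}(ii) applies with some $\rho>0$ that does not depend on $\delta$.
\end{proof}

\begin{remark}
The quantity $\pi^2\sigma^2/(8\ell^2)$ is the decay rate of the survival probability of a Brownian motion with variance $\sigma^2$ on $[0,\ell]$, reflected at $0$ and killed at $\ell$. This explains why the leading term of $(1-\alpha)D_\alpha$ depends neither on $\alpha$ nor on the direction of $\theta'-\theta$. Note also that $D_\alpha\to D_1$ as $\alpha\to1$ for each fixed $\theta'$, whereas $D_\alpha/D_1$ tends to $0$ or $\infty$ as $\theta'\to\theta$ for each fixed $\alpha\ne1$.
\end{remark}

\subsection{Chaotic networks}\label{s34}

\begin{theorem}\label{chaos}
Assume Condition C and $\gamma>0$. For every $\alpha>0$, $D_\alpha\asymp1$ as $\delta\to0$.
\end{theorem}
\begin{proof}
It suffices to prove the lower bound for $\alpha<1$. Use $\cL_0$ and $m=3$, and take $M$ so large that $\E\zeta\ge\gamma$ in the interior. Let $\Phi=\exp\{-t(X\vee M)\}$ with $t\in(0,1)$.

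In the interior $\tilde T\Phi/\Phi\le1-t\gamma+Ct^2$. In the lower layer $\tilde T\Phi/\Phi\le1-ct$, by Lemma~\ref{escape}. In the upper layer $\tilde T\Phi/\Phi\le1-c|a|+Ct$, by (\ref{obs}) and (\ref{dX}). For small $t$, Lemma~\ref{drift}(i) applies with some $\rho<0$ that does not depend on $\delta$.
\end{proof}

\begin{remark}
By Theorems~\ref{stable}, \ref{edge} and \ref{chaos}, the Kullback--Leibler rate tends to zero as $\theta'\to\theta$ if and only if $\gamma\le0$. The R\'enyi rate of some order $\alpha>1$ does so if and only if $\gamma<0$.
\end{remark}

\section{Examples}\label{sec4}

Section~\ref{s41} gives a model in which all the constants are explicit. Section~\ref{s42} shows that the three phases occur in every dimension.

\subsection{A nonlinear moving average}\label{s41}

Let $p=q=1$, $\mu(h)=\beta h$ with $\beta>0$, and $\theta=(-\beta,1,0)$. Condition C holds and $h_n=\tanh\varepsilon_n$, so that
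\[
Y_n=\varepsilon_n+\beta\tanh\varepsilon_{n-1}.
\]
This process is one-dependent for every $\beta$. The Jacobian is a product of the i.i.d.\ factors $-\beta\sech^2\varepsilon_i$. Hence
\[
\gamma=\log\beta-2E\log\cosh\varepsilon_1,\quad\Lambda(s)=s\log\beta+\log E\sech^{2s}\varepsilon_1,\quad\sigma^2=4{\rm Var}(\log\cosh\varepsilon_1).
\]
Put $\beta_1=(E\sech^4\varepsilon_1)^{-1/2}\approx1.47$ and $\beta_2=\exp(2E\log\cosh\varepsilon_1)\approx2.12$. The Kullback--Leibler rate is of order $\delta^2$ exactly when $\beta<\beta_1$. As $\beta$ increases from $\beta_1$ to $\beta_2$, $\kappa$ decreases continuously from $2$ to $0$. At $\beta=\beta_2$, Theorem~\ref{edge} applies with $\sigma^2\approx0.76$. For $\beta>\beta_2$ the rate of every order is discontinuous at $\theta'=\theta$.

\subsection{Networks of arbitrary size}\label{s42}

Let $p,q$ be arbitrary, let $U$ satisfy C1, and take $b=0$ and $\mu_0=0$. With ${\bf1}=(1,\ldots,1)^t$ and $R>0$, let $W=I+Ru{\bf1}^t$. Let the first row of $V$ be $-R{\bf1}^t$ and the other rows zero. Since $W^{-1}u=u/(1+R{\bf1}^tu)$, Condition C holds.

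Here $z_n=h_{n-1}+U\varepsilon_n$, whose law does not involve $R$. All factors of $J_n$ have positive entries, so $(J_n)_{11}\ge\prod_{i\le n}W_{11}\sech^2z_{i,1}$. Thus $\gamma\ge\log(1+Ru_1)-C$, which is positive for large $R$.

Now replace $W$ by $\tau W$ with $0<\tau\le1$. Condition C is preserved, and $\gamma\le\log\|\tau W\|<0$ for small $\tau$. The invariant law $\nu$ in Proposition~\ref{erg} is unique, hence weakly continuous in the weights, so $\gamma$ is continuous. The path therefore has a first point at the edge of chaos.

Near any point of the edge, $\cL_0-\log|v|$ is bounded uniformly in $\theta$, so (\ref{down}) holds with a common constant. For $m=1$ and $0<s\le1$ this gives $Ee^{s\zeta^0}\ge1+s\gamma+cs^2$. Hence $\Lambda(s)>0$ when $|\gamma|/c<s\le1$. Every stable network near that point therefore has
\[
\kappa\le C|\gamma| .
\]
So in every dimension there are nonempty open sets of stable weights on which $\kappa$ is as small as we please.

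\section{Statistical Issues}\label{sec5}

Let $\gamma<0$ and $h_0\in H_0$. Define $\rho_n=n^{-1/\kappa}$, $(n\log n)^{-1/2}$ or $n^{-1/2}$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. Then $n\omega(\rho_n)\asymp1$.

Let $L_n(\theta')$ be the likelihood of $Y_1,\ldots,Y_n$, computed from any fixed initial state $h_0'$. Let $\pi$ be a prior on $\Theta$ whose density is bounded, and bounded below near $\theta$. The set $\Theta$ may contain chaotic networks. We use the tempered posterior, which is known to be controlled by the R\'enyi divergence, cf.\ Zhang (2006) and Bhattacharya, Pati and Yang (2019). Put
\[
m_n=\int L_n^{1/2}d\pi,\qquad\hat\theta_n=m_n^{-1}\int\theta'L_n(\theta')^{1/2}\pi(d\theta').
\]

\begin{theorem}
Under Condition C and the true law $P_\theta$,
\[
|\hat\theta_n-\theta|=O_P(\rho_n),\qquad\log m_n=\tfrac12\log p_n(Y_1,\ldots,Y_n)-k\log(1/\rho_n)+O_P(1).
\]
Conversely, if $R>0$ and $|\theta_n-\theta|=2R\rho_n$, then every sequence of estimators $\tilde\theta_n$ satisfies
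\[
\liminf_{n\to\infty}\ \max_{\vartheta\in\{\theta,\theta_n\}}P_\vartheta\{|\tilde\theta_n-\vartheta|\ge R\rho_n\}>0 .
\]
\end{theorem}
\begin{proof}
Let $Q=L_n/p_n$, and let $B$ be the ball of radius $\rho_n$ about $\theta$. On $B\setminus\{\theta\}$, (\ref{finite}) gives $E|\log Q|\le D_1^n+2\le C$. By Jensen's inequality on $B$,
\[
\int Q^{1/2}d\pi\ge\rho_n^ke^{-O_P(1)} .
\]
If $\delta=t\rho_n$ with $t\ge1$, then $n\omega(\delta)\ge ct^{\min(\kappa,1)}$. So (\ref{finite}) with $\alpha=1/2$ gives $EQ^{1/2}\le C\exp(-ct^{\min(\kappa,1)})$. Therefore
\[
E\int(1+|\theta'-\theta|/\rho_n)\,Q^{1/2}d\pi\le C\rho_n^k .
\]
These two bounds prove the first assertions.

By (\ref{finite}), the Kullback--Leibler divergence between the laws under $\theta$ and $\theta_n$ is bounded by a constant $C_R$. The two error probabilities of any test between them then sum to at least $e^{-C_R}/2$, by the Bretagnolle--Huber inequality, cf.\ Tsybakov (2009). Apply this to the test that chooses the point nearer to $\tilde\theta_n$.
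\end{proof}

Rates of the form $n^{-1/\kappa}$ are known for autoregressions with stable innovations, cf.\ Andrews, Calder and Davis (2009). Here the observations have Gaussian tails, and the extra information comes from rare episodes in which the Jacobian is large.

\section{Conclusion}\label{sec6}

We have shown that the R\'enyi divergence rate between generic $\tanh$ networks exists without any stability assumption, and we have found its size for nearby weights in the stable, critical and chaotic phases. The quadratic law of regular models holds for the Kullback--Leibler rate exactly when the second moment of the Jacobian decays exponentially.

Several questions remain. First, for stable networks with $\kappa<\infty$, Theorem~\ref{stable} shows that continuity in the weights is lost at some finite order larger than one, but it does not identify that order. Second, apart from (\ref{e1}), we have determined the rates only up to constant factors. Last, our controllability argument uses continuous observations and the form of (\ref{model}). Gated networks and networks with softmax output are not covered.

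\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Albertini, F. and P. Dai Pra (1995). Forward accessibility for recurrent neural networks. \emph{IEEE Trans. Automat. Control} 40.
\item Albertini, F. and E. D. Sontag (1993). For neural networks, function determines form. \emph{Neural Networks} 6.
\item Andrews, B., M. Calder and R. A. Davis (2009). Maximum likelihood estimation for $\alpha$-stable autoregressive processes. \emph{Ann. Statist.} 37.
\item Baxendale, P. H. and D. W. Stroock (1988). Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80.
\item Bhattacharya, A., D. Pati and Y. Yang (2019). Bayesian fractional posteriors. \emph{Ann. Statist.} 47.
\item Daido, H. (1984). Coupling sensitivity of chaos. \emph{Progr. Theoret. Phys.} 72.
\item van Erven, T. and P. Harremo\"es (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60.
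\item Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10.
\item Fuh, C.-D., S.-C. Fuh, Y.-C. Liu and C.-J. Wang (2021). R\'enyi divergence in general hidden Markov models. arXiv preprint.
\item Goverse, V. P. H., A. J. Homburg and J. S. W. Lamb (2025). Intermittent two-point dynamics at the transition to chaos for random circle endomorphisms. arXiv:2503.08244.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131.
\item Meyn, S. P. and R. L. Tweedie (1994). State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.} 4.
\item Miller, J. and M. Hardt (2019). Stable recurrent models. \emph{International Conference on Learning Representations}.
\item Nakao, H. (1998). Asymptotic power law of moments in a random multiplicative process with weak additive noise. arXiv:cond-mat/9802030.
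\item Pikovsky, A. S. (1992). Statistics of trajectory separation in noisy dynamical systems. \emph{Phys. Lett. A} 165.
\item Rached, Z., F. Alajaji and L. L. Campbell (2001). R\'enyi's divergence and entropy rates for finite alphabet Markov sources. \emph{IEEE Trans. Inform. Theory} 47.
\item Straumann, D. and T. Mikosch (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Ann. Statist.} 34.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. \emph{Scand. J. Statist.} 40.
\item Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34.
\end{list}}

\section{Appendix}

\subsection{Proof of Proposition~\ref{control}}

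Linear independence of shifted activation functions is the usual route to identifiability and accessibility of networks, cf.\ Albertini and Sontag (1993) and Albertini and Dai Pra (1995). For the use of complex poles, see Fefferman (1994). We need versions for a pair of networks, and for a network together with its derivative.

\begin{lemma}\label{indep}
Let $(z_j,u_j)$ be finitely many distinct real pairs with $u_j>0$. The functions
\[
1,\qquad\tanh(z_j+u_jt),\qquad\sech^2(z_j+u_jt),\qquad t\sech^2(z_j+u_jt)
\]
of $t$ are linearly independent over $\R$.
\end{lemma}
\begin{proof}
A linear relation extends to complex $t$. Among the indices with a nonzero coefficient, take one with the largest $u_j$, and put $t_*=(i\pi/2-z_j)/u_j$. No other index in the relation has a pole at $t_*$. The double pole gives $B_1+B_2t_*=0$, where $B_1$ and $B_2$ are the coefficients of the last two functions. Since $t_*$ is not real, $B_1=B_2=0$. The simple pole then shows that the coefficient of $\tanh(z_j+u_jt)$ is zero, a contradiction.
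\end{proof}

Let $z_n$ and $z_n'$ be the arguments of $\tanh$ in the two networks. Write $S(z)={\rm diag}(\sech^2z)$ and $\dot\theta=(\dot W,\dot U,\dot b)$, and let $u'$ and $\dot u$ be the first columns of $U'$ and $\dot U$. Then $G_0=v$ and $G_n=S(z_n)g_n$, where
\[
g_n=WG_{n-1}+\dot Wh_{n-1}+\dot Uy_n+\dot b .
\]
All these quantities are analytic in the inputs, and $\equiv$ will mean equality for all inputs. Replacing $y_n$ by $y_n+t{\bf e}_1$ adds $tu$, $tu'$ and $t\dot u$ to $z_n$, $z'_n$ and $g_n$, respectively. We call this \emph{shifting} $y_n$.

\medskip\emph{Step 1: no identities.} Suppose that $z_{n+1,i}\equiv z'_{n+1,j}$ for some $n\ge1$ and some $i,j$. Varying $y_{n+1}$ shows that row $i$ of $U$ equals row $j$ of $U'$. Now shift $y_n$. No entry of $W$ is zero, so Lemma~\ref{indep} shows that each pair $(z_{n,l},u_l)$ is one of the pairs $(z'_{n,l'},u'_{l'})$. By C1, $u=u'$ and $z_n\equiv z_n'$. The lemma then shows that row $i$ of $(W,b)$ equals row $j$ of $(W',b')$.

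In particular, $z_2\equiv z_2'$ implies $\theta=\theta'$ and $z_1\equiv z_1'$, and hence $h_0=h_0'$. By descending induction, if $\theta\ne\theta'$ and $n\ge3$, then for almost all inputs
\begin{equation}\label{sep1}
z_{n,i}\ne z'_{n,j}\quad\text{for all }i,j .
\end{equation}

Similarly, suppose that $g_{n+1,i}\equiv0$. Then row $i$ of $\dot U$ is zero, and shifting $y_n$ gives
\[
\sum_l\big\{W_{il}(g_{n,l}+\dot u_lt)\sech^2(z_{n,l}+u_lt)+\dot W_{il}\tanh(z_{n,l}+u_lt)\big\}+\dot b_i=0 .
\]
By Lemma~\ref{indep}, $g_n\equiv0$ and row $i$ of $(\dot W,\dot b)$ is zero. In particular, $g_2\equiv0$ implies $(v,\dot\theta)=0$. So if $(v,\dot\theta)\ne0$ and $n\ge3$, then for almost all inputs
\begin{equation}\label{sep2}
g_{n,i}\ne0\quad\text{for all }i .
\end{equation}

\medskip\emph{Step 2: proof of (i) and (ii).} Let $s_n=(z_n,z_n')$ and $e=(u,u')$ in case (i). Let $s_n=(z_n,g_n)$ and $e=(u,\dot u)$ in case (ii). In both cases
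\[
s_{n+1}=f(s_n)+By_{n+1},\qquad B{\bf e}_1=e,
\]
where $B$ is a constant matrix and the derivative $Df$ is invertible everywhere. We claim that, under (\ref{sep1}) or (\ref{sep2}) respectively, the vectors $Df(s_n+te)^{-1}e$, $t\in\R$, span $\R^{2p}$. Equivalently, their $2p$ coordinates are linearly independent functions of $t$.

Put $\tilde u=W^{-1}u$. In case (i) the coordinates are
\[
\tilde u_i\cosh^2(z_{n,i}+u_it),\qquad (W'^{-1}u')_i\cosh^2(z'_{n,i}+u'_it).
\]
The constant factors are nonzero by C2. At most two of these functions share a frequency, and then their shifts differ by (\ref{sep1}). Expanding in exponentials proves the claim. In case (ii), with $\hat u=W^{-1}(\dot u-\dot W\tilde u)$, the coordinates are
\[
\tilde u_i\cosh^2(z_{n,i}+u_it),\qquad \hat u_i\cosh^2(z_{n,i}+u_it)+\tilde u_i(g_{n,i}+\dot u_it)\sinh(2z_{n,i}+2u_it).
\]
Different $i$ have different frequencies, and $\tilde u_ig_{n,i}\ne0$. So the claim follows in the same way.

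Let ${\cal E}_n$ be the range of the derivative of $s_n$ with respect to $(y_1,\ldots,y_n)$. It does not depend on $y_n$, and
\[
{\cal E}_{n+1}\supset Df(s_n){\cal E}_n+\R e .
\]
By analyticity, $\dim{\cal E}_n$ takes its maximal value almost everywhere. Suppose that $n\ge3$ and that this value is less than $2p$. Choose inputs at which it is attained and at which (\ref{sep1}), respectively (\ref{sep2}), holds. By the claim, we can shift $y_n$ so that $Df(s_n)^{-1}e\notin{\cal E}_n$. Then $\dim{\cal E}_{n+1}>\dim{\cal E}_n$.

Since $\dim{\cal E}_3\ge1$, the maximal dimension is $2p$ for all $n\ge2p+2$. The maps from $s_n$ to $(h_n,h_n')$ and to $(h_n,G_n)$ are local diffeomorphisms. This proves (i) and (ii).

\medskip\emph{Step 3: proof of (iii).} On the set $\{|y_1|,|y_2|\le1\}$ we have $|V\Delta_2|\le Cd_0$. So it suffices to show that the integral of $|V\Delta_2|^2/d_0^2$ over this set is bounded below.

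Suppose that the integral tends to zero along a sequence $(h_0,h_0',\theta')$, which we may assume convergent. If $d_0$ has a positive limit, then $V\Delta_2\equiv0$ at the limit point. Shifting $y_2$ and using Lemma~\ref{indep}, C1 and C3, we get $z_2\equiv z_2'$. By Step~1 this forces $d_0=0$, a contradiction.

If $d_0\to0$, then along a subsequence $(\Delta_0,\theta'-\theta)/d_0\to(v,\dot\theta)\ne0$ and $\Delta_2/d_0\to G_2$, uniformly on bounded inputs. Hence $VG_2\equiv0$. Lemma~\ref{indep} and C3 give $g_2\equiv0$, which again contradicts Step~1. \qed

\end{document}
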